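# A Short Proof of the Learning Rate for the Group Sparse Additive Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The group sparse additive machine (GroupSAM) is a kernel classifier that combines the hinge loss with an $\ell_{2,1}$ penalty on its coefficients. Chen, Wang, Deng and Huang proved a polynomial bound on its excess misclassification error, using an auxiliary support vector machine and a localized concentration theorem for empirical processes. We give an elementary proof that needs neither. The hypothesis error follows from the optimality conditions of GroupSAM itself. The sample error follows from Markov's inequality and one net of a unit ball, because the penalty absorbs the error made by dilating that net. The assumptions and the logarithmic dependence on the confidence level are unchanged. The exponent obtained is never smaller than the original one and is sometimes larger.

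## 1 Introduction

Additive models describe a function of many variables as a sum of components, each depending on a few of them. When the variables come in groups, a penalty that removes whole components selects groups while fitting a nonlinear predictor. Chen, Wang, Deng and Huang [4] introduced GroupSAM to do this for classification in reproducing kernel Hilbert spaces (RKHS). Their main theorem gives its learning rate under a noise condition, a capacity condition and an approximation condition.

The proof in [4] first compares GroupSAM with a quadratically regularized machine, by the stepping stone technique of Wu and Zhou [15]. It then places the estimator in a large ball and applies a uniform concentration inequality of Wu, Ying and Zhou [14] on that ball. Inequalities of this kind rest on Talagrand's inequality, local Rademacher averages and chaining; see also [12].

This paper makes two contributions.

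- We prove the theorem of [4] without these tools. Apart from basic inequalities such as those of Markov and Jensen, the only outside result used is the calculus of subgradients in finite dimensions.
- The argument replaces the minimum of four exponents in [4] by a minimum of two, which is at least as large. It also removes one restriction on the regularization parameter.

Several ideas come from earlier work. Blanchard, Bousquet and Massart [2] showed that a penalty linear in the RKHS norm can control the sample error of the hinge loss. Steinwart, Hush and Scovel [11] retain the penalty in their oracle inequality for clipped estimators. Conditioning on a double sample goes back to Vapnik and Chervonenkis [13]. We use it in the exponential form developed by Audibert [1] and Catoni [3], which Grünwald, Steinke and Zakynthinou [7] combined with Bernstein conditions. Covering an offset process at a single scale appears in Zhivotovskiy and Hanneke [17, Lemma 10], following Liang, Rakhlin and Sridharan [9]. Our Lemma 1 is a pointwise version of the linearized Bernstein condition [7, 8], and the sum of component nets is taken from Christmann and Zhou [6]. What we add is the observation that dilates of one net, charged to the penalty, suffice for GroupSAM, together with a direct bound on its hypothesis error.

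Table 1: Ingredients of the two proofs.

| | Proof in [4] | Present proof |
|---|---|---|
| Hypothesis error | auxiliary SVM and its Lagrangian | optimality conditions of GroupSAM |
| Uniform deviation | imported localized concentration theorem | double sample and Markov's inequality |
| Covering numbers | all scales | one scale |
| Noise condition | variance bound, stated without proof | pointwise split into two cases |
| Last step | solving an implicit inequality | adding three bounds |

Section 2 defines the estimator. Section 3 states the bound and the error decomposition, Section 4 contains the proof, and Section 5 concludes.

## 2 Group sparse additive machine

Let $\mathcal X\subset\mathbb R^p$ be compact and let $\rho$ be a distribution on $\mathcal X\times\{-1,1\}$ with marginal $\rho_{\mathcal X}$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ consists of independent draws from $\rho$, and $P_n$ denotes the average over it. We use the convention $\operatorname{sgn}(0)=1$. A classifier $c$ has error $\mathcal R(c)=\operatorname{Prob}\{y\ne c(x)\}$, which is minimized by the Bayes rule $f_c(x)=\operatorname{sgn}\mathbb E[y\mid x]$. Put

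$$m(x)=\big|\mathbb E[y\mid x]\big|=\mathbb E[yf_c(x)\mid x]\in[0,1].$$

The expected and empirical hinge risks are

$$\mathcal E(f)=\mathbb E(1-yf(x))_+,\qquad \mathcal E_{\mathbf z}(f)=P_n(1-yf(x))_+ .$$

The coordinates are partitioned into $d$ groups, so that $x=(x^{(1)},\dots,x^{(d)})$. Group $j$ has a weight $\tau_j>0$ and a Mercer kernel $K^{(j)}$, whose RKHS is $(\mathcal H_j,\|\cdot\|_j)$. For $\alpha=(\alpha^{(1)},\dots,\alpha^{(d)})\in(\mathbb R^n)^d$, let

$$f_\alpha=\sum_{j=1}^d f_\alpha^{(j)},\qquad f_\alpha^{(j)}=\sum_{i=1}^n\alpha_i^{(j)}K^{(j)}(x_i^{(j)},\cdot).$$

Given $\lambda>0$, GroupSAM computes

$$\alpha_{\mathbf z}\in\operatorname*{arg\,min}_\alpha\Big\{\mathcal E_{\mathbf z}(f_\alpha)+\lambda\sum_{j=1}^d\tau_j\|\alpha^{(j)}\|_2\Big\}\tag{1}$$

and classifies by the sign of $f_{\mathbf z}=f_{\alpha_{\mathbf z}}$. Any measurable choice of minimizer is allowed. We write $\Omega_{\mathbf z}=\sum_j\tau_j\|\alpha_{\mathbf z}^{(j)}\|_2$ and $\tau_*=\min_j\tau_j$.

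## 3 Generalization error bound

We work under the three assumptions of [4].

**Assumption A.** There are $q\in[0,\infty]$ and $\Delta>0$ such that $\rho_{\mathcal X}\{m\le\Delta t\}\le t^q$ for all $t>0$.

When $q=\infty$, we read $t^q=0$ for $t<1$, and ratios involving $q$ are understood as limits.

**Definition 1.** *For a function class $\mathcal F$, the covering number $\mathcal N_2(\mathcal F,\varepsilon)$ is the supremum, over empirical measures $\nu$ of finite samples, of the least size of an $\varepsilon$-net of $\mathcal F$ in $L^2(\nu)$.*

Let $\mathcal B^{(j)}$ be the closed unit ball of $\mathcal H_j$.

**Assumption B.** There are $\kappa,c_s\in(0,\infty)$ and $s\in(0,2)$ such that $\sum_j\sup_x\sqrt{K^{(j)}(x^{(j)},x^{(j)})}\le\kappa$ and

$$\log\mathcal N_2(\mathcal B^{(j)},\varepsilon)\le c_s\varepsilon^{-s}\qquad(\varepsilon>0,\ 1\le j\le d).$$

For $\eta>0$, let $f_\eta=\sum_jf_\eta^{(j)}$ attain the approximation error

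$$D(\eta)=\min_{f^{(j)}\in\mathcal H_j}\Big\{\mathcal E\Big(\sum_jf^{(j)}\Big)-\mathcal E(f_c)+\eta\sum_j\tau_j\|f^{(j)}\|_j^2\Big\}.$$

**Assumption C.** There are $\beta\in(0,1)$ and $c_\beta>0$ such that $D(\eta)\le c_\beta\eta^\beta$ for all $\eta>0$.

**Theorem 1.** *Suppose Assumptions A–C hold, and take $\lambda=n^{-\theta}$ with $0<\theta\le\frac{2-s}{2s}$. Put $a=\theta+\frac12$. There is a constant $C$, independent of $n$ and $\delta$, such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal R(\operatorname{sgn}f_{\mathbf z})-\mathcal R(f_c)\le C\log(3/\delta)\,n^{-\vartheta^*},\qquad 
\vartheta^*=\min\Big\{\frac{\beta\min\{a,2\}}{1+\beta},\ \frac{(q+1)(1-sa)}{q+2}\Big\}.$$

*Moreover $\vartheta^*\ge\vartheta$, where*

$$\vartheta=\min\Big\{\frac{q+1}{q+2},\ \frac{\beta(2\theta+1)}{2\beta+2},\ \frac{(q+1)(2-s-2s\theta)}{4+2q+sq},\ \frac{3+5\beta+2\beta\theta-2\theta}{4+4\beta}\Big\}.\tag{2}$$

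**Corollary 1.** *If in addition $\theta<\frac{2-s}{2s}$, then $\vartheta^*>0$, so $\mathcal R(\operatorname{sgn}f_{\mathbf z})\to\mathcal R(f_c)$ in probability.*

Two comparisons place the result in context.

*1) Relation to the original bound.* Theorem 1 of [4] is the bound with exponent $\vartheta$, under the further restriction $\theta\le\frac{3+5\beta}{2-2\beta}$. It is therefore contained in the theorem above. The gain can be strict: $q=1$ and $\beta=s=\theta=\frac12$ give $\vartheta=\frac4{13}$ and $\vartheta^*=\frac13$.

*2) Relation to general oracle inequalities.* The methods of [2, 11, 12] suggest other routes to such bounds, and chaining may give a better exponent. Those routes again depend on localized empirical process theory, which is what we aim to avoid. We do not claim that $\vartheta^*$ is optimal.

**Error decomposition**

As in [4, 5], let $\pi f=\max\{-1,\min\{f,1\}\}$ be the clipped function. Define

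$$h_f=1-f_c\,\pi f\in[0,2],\qquad L_f(x,y)=yf_c(x)h_f(x),\qquad \mathcal A(f)=\mathbb EL_f=\mathbb E[mh_f]\ge0 .$$

Thus $L_f=y(f_c-\pi f)$ is the excess hinge loss of $\pi f$. Checking the cases $yf>1$, $|yf|\le1$ and $yf<-1$ gives

$$(1-yf)_+-(1-yf_c)_+=L_f+\zeta_f,\qquad \zeta_f:=(-yf-1)_+\in[0,\|f\|_\infty].\tag{3}$$

**Proposition 1.** *For every $\eta>0$,*

$$\mathcal R(\operatorname{sgn}f_{\mathbf z})-\mathcal R(f_c)\le\mathcal A(f_{\mathbf z})\le4(E_1+E_2+E_3),$$

*where*

$$\begin{aligned}
E_1&=\tfrac14\mathcal A(f_{\mathbf z})-P_nL_{f_{\mathbf z}}-\lambda\Omega_{\mathbf z},\\
E_2&=\mathcal E_{\mathbf z}(f_\eta)-\mathcal E_{\mathbf z}(f_c),\\
E_3&=\mathcal E_{\mathbf z}(f_{\mathbf z})+\lambda\Omega_{\mathbf z}-\mathcal E_{\mathbf z}(f_\eta).
\end{aligned}$$

**Proof.** The first inequality is Zhang's comparison [16]. It holds because the excess error of $\operatorname{sgn}f$ equals $\mathbb E[m\mathbf 1\{\operatorname{sgn}f\ne f_c\}]$, and $h_f\ge1$ wherever $\operatorname{sgn}f\ne f_c$. The second holds because (3) gives $P_nL_{f_{\mathbf z}}\le\mathcal E_{\mathbf z}(f_{\mathbf z})-\mathcal E_{\mathbf z}(f_c)$. $\square$

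We call $E_3$ the hypothesis error and $E_1+E_2$ the sample error. The main change from the decomposition in [4] is that $E_1$ keeps the negative term $-\lambda\Omega_{\mathbf z}$. Dilating an $\varepsilon$-net of a unit ball by $k$ gives a $k\varepsilon$-net of the ball of radius $k$, with the same number of points. This error is linear in the radius, so the penalty can absorb it.

## 4 Technical proof of Theorem 1

Throughout, $C$ denotes constants independent of $n$, $\delta$ and $\eta$. We write

$$\mu=\lambda/\sqrt n=n^{-a},\qquad \Lambda=\log(3/\delta)>1.$$

The hypothesis on $\theta$ says that $sa\le1$. By (3), $\mathcal E(f_\eta)-\mathcal E(f_c)=\mathcal A(f_\eta)+\mathbb E\zeta_{f_\eta}\ge0$. Assumption C therefore gives

$$\mathcal A(f_\eta)+\mathbb E\zeta_{f_\eta}\le c_\beta\eta^\beta,\qquad \sum_j\tau_j\|f_\eta^{(j)}\|_j^2\le c_\beta\eta^{\beta-1}.\tag{4}$$

### 4.1 Hypothesis error estimate

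For finite convex functions on Euclidean spaces and linear maps $A$, one has $\partial(F+G)=\partial F+\partial G$ and $\partial(F\circ A)(\alpha)=A^T\partial F(A\alpha)$ [10, Theorems 23.8 and 23.9].

**Proposition 2.** *For every sample, $E_3\le\sqrt{dc_\beta\mu}\;\eta^{(\beta-1)/2}$.*

**Proof.** Let $\mathbf K^{(j)}$ be the Gram matrix of $K^{(j)}$ on the sample. Zero is a subgradient of the objective (1) at $\alpha_{\mathbf z}$. Hence there are $u_i\in[0,1]$ such that, with $v_i=u_iy_i/n$,

$$u_i(1-y_if_{\mathbf z}(x_i))=(1-y_if_{\mathbf z}(x_i))_+,\qquad
\|\mathbf K^{(j)}v\|_2\le\lambda\tau_j,\qquad 
v^T\mathbf K^{(j)}\alpha_{\mathbf z}^{(j)}=\lambda\tau_j\|\alpha_{\mathbf z}^{(j)}\|_2 .$$

Average the first relation over $i$ and sum the third over $j$. This gives $\mathcal E_{\mathbf z}(f_{\mathbf z})+\lambda\Omega_{\mathbf z}=\frac1n\sum_iu_i$.

Let $\psi_j=\sum_iv_iK^{(j)}(x_i^{(j)},\cdot)$. Since $\|v\|_2\le n^{-1/2}$, the second relation gives $\|\psi_j\|_j^2=v^T\mathbf K^{(j)}v\le\mu\tau_j$. Also $\mathcal E_{\mathbf z}(f_\eta)\ge\frac1n\sum_iu_i(1-y_if_\eta(x_i))$, because $u_i\in[0,1]$. Therefore

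$$E_3\le\sum_iv_if_\eta(x_i)=\sum_j\langle\psi_j,f_\eta^{(j)}\rangle_j\le\sqrt\mu\sum_j\sqrt{\tau_j}\,\|f_\eta^{(j)}\|_j .$$

The Cauchy–Schwarz inequality and (4) finish the proof. $\square$

### 4.2 Sample error estimate

We use $e^t\le1+t+t^2$ on $[-1,1]$ and its consequence $e^t\le1+2t$ on $[0,1]$. Markov's inequality is used in the form

$$\mathbb Ee^{X}\le e^{c}\quad\Longrightarrow\quad X\le c+\Lambda\ \text{ with probability at least }1-\delta/3.\tag{5}$$

Set $\gamma_0=\min\{\frac12,\frac\Delta8\}$ and

$$\gamma=\gamma_0\,n^{-\frac{1-sa}{q+2}},\qquad r_n=n^{-\frac{(q+1)(1-sa)}{q+2}},\qquad w(x)=4\gamma^2\,\mathbf 1\{m(x)<4\gamma\}\in[0,1].$$

These definitions and Assumption A give

$$\frac{n^{sa}}{\gamma n}=\frac{r_n}{\gamma_0},\qquad \frac{\mathbb Ew}{\gamma}\le4\gamma\Big(\frac{4\gamma}\Delta\Big)^q\le2r_n.\tag{6}$$

**Lemma 1.** *For every $f$, every $x$ and either choice of sign,*

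$$\mathbb E\big[e^{\pm\gamma L_f}\mid x\big]\le1+\big(\tfrac12\pm1\big)\gamma\,m(x)h_f(x)+w(x).$$

**Proof.** Since $|\gamma L_f|=\gamma h_f\le1$, the left side is at most $1\pm\gamma mh_f+\gamma^2h_f^2$. As $h_f\le2$, the last term is at most $\frac12\gamma mh_f$ when $m\ge4\gamma$, and at most $4\gamma^2$ otherwise. $\square$

**Proposition 3.** *With probability at least $1-\delta/3$, we have $E_1\le C(\mu+\Lambda r_n)$.*

**Proof.** *The radius.* Put $\varepsilon=\tau_*\mu/(4\kappa)$ and $\mathcal B=\mathcal B^{(1)}+\dots+\mathcal B^{(d)}$. Each component of $f_{\mathbf z}$ satisfies

$$\|f_{\mathbf z}^{(j)}\|_j\le\kappa\sqrt n\,\|\alpha_{\mathbf z}^{(j)}\|_2\le\frac{\lambda\Omega_{\mathbf z}}{4\varepsilon}.$$

Hence $f_{\mathbf z}\in k_{\mathbf z}\mathcal B$, where $k_{\mathbf z}=\lfloor\lambda\Omega_{\mathbf z}/(4\varepsilon)\rfloor+1$.

*The double sample.* Draw $n$ pairs of inputs, all $2n$ points being independent with law $\rho_{\mathcal X}$. Call this array $U$, and let $\nu$ be its empirical measure. In the $i$-th pair, use an independent fair coin to name one point $x_i$ and the other $x_i'$, and then draw $y_i$ from $\rho(\cdot\mid x_i)$. The resulting $\mathbf z$ has the required law, and $(x_i')$ is a sample from $\rho_{\mathcal X}$ independent of $\mathbf z$. Define

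$$S(f)=\tfrac12\nu(mh_f)-P_nL_f .$$

Given $U$, the examples $(x_i,y_i)$ are independent. Average Lemma 1, with the minus sign, over the two points of each pair. Then apply $1+t\le e^t$ and multiply over $i$. For every $f$ that is fixed given $U$, this yields

$$\mathbb E\big[e^{\gamma nS(f)}\mid U\big]\le e^{n\nu(w)}.\tag{7}$$

Moreover, $|L_f-L_g|=|h_f-h_g|\le|f-g|$ and $P_n|f-g|\le2\nu|f-g|$. Thus

$$|S(f)-S(g)|\le3\|f-g\|_{L^2(\nu)}.\tag{8}$$

*The net.* Fix $U$. Adding $(\varepsilon/d)$-nets of the balls $\mathcal B^{(j)}$ gives an $\varepsilon$-net $G$ of $\mathcal B$ in $L^2(\nu)$, with

$$|G|\le N:=\exp(c_sd^{1+s}\varepsilon^{-s}).$$

By (8), some $g\in G$ satisfies $S(f_{\mathbf z})\le S(k_{\mathbf z}g)+3\varepsilon k_{\mathbf z}$. So $T=S(f_{\mathbf z})-4\varepsilon k_{\mathbf z}$ obeys

$$e^{\gamma nT}\le\sum_{k\ge1}e^{-\gamma n\varepsilon k}\sum_{g\in G}e^{\gamma nS(kg)} .$$

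Applying (7) and summing the geometric series gives $\mathbb E[e^{\gamma nT}\mid U]\le Ne^{n\nu(w)}/(\gamma n\varepsilon)$. Neither side involves $G$, so the net need not be chosen measurably in $U$. Since

$$\mathbb Ee^{n\nu(w)}=(\mathbb Ee^{w/2})^{2n}\le(1+\mathbb Ew)^{2n}\le e^{2n\mathbb Ew},$$

we obtain $\mathbb Ee^{\gamma nT}\le Ne^{2n\mathbb Ew}/(\gamma n\varepsilon)$.

*Averaging out the second sample.* As $mh_f\ge0$, we have $\nu(mh_f)\ge\frac1{2n}\sum_i(mh_f)(x_i')$. The $x_i'$ are independent of $\mathbf z$, so

$$\mathbb E[T\mid\mathbf z]\ge\tfrac14\mathcal A(f_{\mathbf z})-P_nL_{f_{\mathbf z}}-4\varepsilon k_{\mathbf z}\ge E_1-4\varepsilon .$$

Jensen's inequality gives $\mathbb Ee^{\gamma n(E_1-4\varepsilon)}\le\mathbb Ee^{\gamma nT}$. By (5), with probability at least $1-\delta/3$,

$$E_1\le4\varepsilon+\frac{2\,\mathbb Ew}{\gamma}+\frac{\log N+\log\frac1{\gamma n\varepsilon}+\Lambda}{\gamma n}.$$

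Here $\varepsilon$ is a constant multiple of $\mu=n^{-a}$, and $\gamma n\ge\gamma_0$. The last numerator is therefore at most $C\Lambda n^{sa}$, and (6) gives the claim. $\square$

The remaining term involves only the fixed function $f_\eta$.

**Proposition 4.** *For each $\eta>0$, with probability at least $1-2\delta/3$,*

$$E_2\le2c_\beta\eta^\beta+C\Lambda\big(r_n+n^{-1}\eta^{(\beta-1)/2}\big).$$

**Proof.** Write $L=L_{f_\eta}$ and $\zeta=\zeta_{f_\eta}$. By (3) and (4), $E_2=P_nL+P_n\zeta$ and

$$0\le\zeta\le\|f_\eta\|_\infty\le B:=\kappa\sqrt{c_\beta/\tau_*}\;\eta^{(\beta-1)/2}.$$

Lemma 1 gives $\mathbb Ee^{\gamma L}\le\exp(\frac32\gamma\mathcal A(f_\eta)+\mathbb Ew)$. The bound on $\zeta$ gives $\mathbb Ee^{\zeta/B}\le\exp(2\mathbb E\zeta/B)$. By independence and two applications of (5), with probability at least $1-2\delta/3$,

$$P_nL\le\tfrac32\mathcal A(f_\eta)+\frac{\mathbb Ew}\gamma+\frac\Lambda{\gamma n},\qquad P_n\zeta\le2\,\mathbb E\zeta+\frac{B\Lambda}n .$$

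Add these and apply (4) and (6). $\square$

### 4.3 Proof of Theorem 1

Propositions 1–4 show that, with probability at least $1-\delta$,

$$\mathcal R(\operatorname{sgn}f_{\mathbf z})-\mathcal R(f_c)\le C\Lambda\Big(r_n+\mu+\eta^\beta+\big(\sqrt\mu+n^{-1}\big)\eta^{(\beta-1)/2}\Big).$$

Choose $\eta=n^{-\min\{a,2\}/(1+\beta)}$. Then $\sqrt\mu+n^{-1}\le2\eta^{(1+\beta)/2}$ and $\mu\le\eta^\beta$. The right side is thus at most $C\Lambda(r_n+\eta^\beta)\le2C\Lambda n^{-\vartheta^*}$.

It remains to check that both entries of $\vartheta^*$ are at least $\vartheta$. Denote the four entries of (2) by $\vartheta_1,\dots,\vartheta_4$. The second entry of $\vartheta^*$ satisfies

$$\frac{(q+1)(1-sa)}{q+2}\ge\frac{(q+1)(1-sa)}{q+2+sq/2}=\vartheta_3 .$$

If $a\le2$, the first entry equals $\frac{\beta a}{1+\beta}=\vartheta_2$. If $a>2$, it equals

$$\frac{2\beta}{1+\beta}=1-\frac{1-\beta}{1+\beta}\ge1-\frac{(1-\beta)a}{2(1+\beta)}=\vartheta_4 .$$

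Hence $\vartheta^*\ge\vartheta$. $\square$

## 5 Conclusion

The learning rate of GroupSAM follows from its optimality conditions, a pointwise exponential moment bound and a sum over the dilates of one net. Keeping the penalty in the sample error removes the need for chaining and Talagrand's inequality, with no loss against the exponent of [4]. Proposition 3 uses only the fact that the penalty dominates a fixed multiple of $\mu\max_j\|f^{(j)}\|_j$, so it applies to any coefficient penalty with that property. The best possible exponent for GroupSAM is not determined here.
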